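# Sketch Tomography at the Optimal Rate: Linear Sample Complexity from Random Pauli Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch tomography reconstructs a matrix product state, or more generally a density matrix in tensor train format, from random Pauli measurements. Tang, Chen, Khoo and Ying proved that $O(n^2\log(n/\delta)\varepsilon^{-2})$ copies of an $n$-qubit state give Frobenius error $\varepsilon$ with probability $1-\delta$, and that $\Omega(n\varepsilon^{-2})$ copies are needed. We close this gap. Under their hypotheses the sample complexity is $\Theta(n\log(1/\delta)\varepsilon^{-2})$, and it is attained in time linear in the size of the data. Their injectivity hypothesis can be dropped when the sketch is short-ranged on one side of each cut, even if correlations do not decay. The linear rate also holds in trace norm for pure states and for mixed states with a factorization property. For general mixed states with a well-conditioned sketch, the trace norm rate is $\Theta(n^2\varepsilon^{-2})$.

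**Keywords:** Quantum state tomography, Classical shadow, Tensor train, Martingale

## 1 Introduction

A matrix product state (MPS) of bounded bond dimension on $n$ qubits has $O(n)$ parameters. The same is true of a mixed state whose density matrix $\rho$ is a tensor train (TT) of bounded rank. This work asks whether such a state can be reconstructed from $O(n)$ copies by measuring every qubit in a random Pauli basis, as in the classical shadow protocol [2].

The sketch tomography procedure of Tang, Chen, Khoo and Ying [1] obtains each tensor component from a small linear system whose coefficients are shadow estimates. Their guarantee assumes that these systems are well conditioned and that short blocks of components are injective. It requires $O(n^2\log(n/\delta)\varepsilon^{-2})$ copies. They also prove a lower bound of order $n\varepsilon^{-2}$, and conjecture that further training of the output improves the dependence on $n$.

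We show that $O(n\log(1/\delta)\varepsilon^{-2})$ copies suffice, with no training, and that this is optimal in all three parameters. Two changes to the procedure matter. We use sample means instead of medians of means, and we take the observables on one side of each cut to lie near that cut. The hypotheses of [1] imply that such a choice is available.

With $N$ copies, each component has error of order $N^{-1/2}$, so the triangle inequality gives a total error of order $n/\sqrt N$. Cancellation is not automatic, because all components are estimated from the same correlated outcomes. We show that the residual of the $k$-th linear system has mean zero conditionally on all outcomes to the right of site $k$. Revealing the outcomes from right to left then expresses the global error as a few martingales and a remainder that can be absorbed. The total error is of order $\sqrt{n/N}$.

Besides [1], the closest work is that of Fanizza et al. [3], who obtain $\widetilde O(n^3)$ copies in trace norm for inhomogeneous chains. Qin et al. [4] obtain $O(n\log n)$ copies in Frobenius norm using measurements entangled across the whole chain, and ask which states allow such a rate with implementable measurements. Appendix A discusses related work further.

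## 2 Procedure

We write $(a,b]=\{a+1,\dots,b\}$. Let $r_k$ be the operator Schmidt rank of $\rho$ across the cut between $(0,k]$ and $(k,n]$, and let $r=\max_k r_k$. These are the TT ranks. An MPS of bond dimension $D$ has $r\le D^2$.

A random Pauli measurement returns $x=(x_1,\dots,x_n)$, where each $x_k$ is one of the six Pauli eigenstates. The snapshot at site $k$ and the single-copy estimate of an observable $O$ are
$$M(x_k)=3|x_k\rangle\langle x_k|-I,\qquad O(x)=\operatorname{tr}\Big[O\bigotimes_k M(x_k)\Big].$$

A *sketch* assigns to each cut $k$ a column $L_k$ of observables on $(0,k]$ and a row $R_k$ of observables on $(k,n]$. For $k=0$ and $k=n$, both consist of the identity alone. Sketches are always scaled so that
$$\|L_k(x)\|_2\le1,\qquad \|R_k(x)\|_2\le 1\qquad\text{for all }x.$$
Let $Z_k$ be the matrix with entries $\operatorname{tr}[\rho\,L_k^\zeta\otimes R_k^\mu]$. Its rank is at most $r_k$. We use three terms.

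- The sketch has *condition number* $\kappa\ge1$ if the $r_k$-th singular value of $Z_k$ is at least $1/\kappa$ for all $k$.
- It has *reach* $w$ if each $L_k$ acts only on sites in $(k-w,k]$. The support of $R_k$ is unrestricted.
- It is *square* if each $Z_k$ is of size $r_k\times r_k$.

The *window sketch* of width $w$ lists all Pauli strings on the at most $w$ sites next to the cut on either side, multiplied by $10^{-w/2}$. It is correctly scaled because $\sum_P P(x)^2=10^m$ on $m$ sites.

The procedure uses two batches of $N$ copies.

1. Average $L_k(x)R_k(x)$ over the first batch. Let $U_k,V_k$ hold the leading $r_k$ left and right singular vectors of the average. For $0<k<n$, replace $L_k$ by $U_k^\top L_k$ and $R_k$ by $R_kV_k$.
2. With the outcomes $x^1,\dots,x^N$ of the second batch, compute
$$\hat Z_k=\frac1N\sum_t L_k(x^t)R_k(x^t),\qquad \hat B_k=\frac1N\sum_t L_{k-1}(x^t)\,M(x^t_k)\,R_k(x^t).$$
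3. Output the tensor train
$$\tilde\rho=\hat B_1\hat Z_1^{-1}\hat B_2\hat Z_2^{-1}\cdots\hat Z_{n-1}^{-1}\hat B_n.\tag{1}$$

The entries of $\hat B_k$ are operators on site $k$, and in (1) they are multiplied by tensor product. For the window sketch, the procedure takes $2^{O(w)}nN$ arithmetic operations.

### 2.1 Performance guarantee

**Proposition 1** (Informal version of the upper bound). *Each statement below holds with probability at least $1-\delta$.*

1. *If the sketch has condition number $\kappa$ and reach $w$, then $O(\kappa^4(w+1)\,n\log(1/\delta)\varepsilon^{-2})$ copies give $\|\tilde\rho-\rho\|_F\le\varepsilon$.*
2. *Suppose that $\rho$ satisfies the hypotheses of the global error bound of [1], with a sketch of any reach. Then, with the window sketch of width $2\lceil\log_2r\rceil+2$, $O(n\log(1/\delta)\varepsilon^{-2})$ copies give $\|\tilde\rho-\rho\|_F\le\varepsilon\|\rho\|_F$.*

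Part 2 has the same hypotheses and conclusion as the formal bound of [1], and saves a factor of $n\log n$ at constant confidence. As in [1], the hidden constant depends on the rank and on the conditioning parameters. Part 1 needs neither injectivity nor decay of correlations.

Uniform accuracy over all bounded observables requires the trace norm.

**Proposition 2** (Informal version of the trace norm bounds). *Fix $\kappa$.*

1. *For pure $\rho$ and bounded reach, $O(n\log(1/\delta)\varepsilon^{-2})$ copies and polynomial time give a normalized MPS with trace norm error at most $\varepsilon$.*
2. *For bounded reach, the same number of copies gives $\|\tilde\rho-\rho\|_1\le\varepsilon$ if the marginals of $\rho$ satisfy, for a constant $\beta$ and all $k$,*
$$\rho_{(0,k]}\otimes\rho_{(k,n]}\preceq\beta\rho,\qquad \rho_{\{k\}}\succeq I/\beta.\tag{2}$$
3. *For any $\rho$ and any reach, $O(n^2\log(1/\delta)\varepsilon^{-2})$ copies give $\|\tilde\rho-\rho\|_1\le\varepsilon$.*

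Appendix D contains the formal statements and their proofs.

### 2.2 Information-theoretical lower bound

**Proposition 3** (Informal version of the lower bound). *Any estimator based on random Pauli measurements needs $\Omega(n\log(1/\delta)\varepsilon^{-2})$ copies for Frobenius error $\varepsilon$ with probability $1-\delta$. It needs $\Omega(n^2\varepsilon^{-2})$ copies for trace norm error $\varepsilon$ with probability $1/2$. Both bounds hold for mixed product states.*

Product states have $r=\kappa=1$ and $w=0$, and they satisfy the hypotheses of [1]. Proposition 1 is therefore optimal in $n$, $\varepsilon$ and $\delta$, and Proposition 2(3) is optimal in $n$ and $\varepsilon$. The lower bound of [1] uses pure product states, so Proposition 2(1) is also optimal in $n$ and $\varepsilon$. Proposition 3 is proved in Appendix E.

## 3 Examples

### 3.1 Cluster states

The linear cluster state has $r_k=4$. Two stabilizer generators cross each cut. The four elements of the group they generate give a $4\times4$ submatrix of Pauli expectations that is diagonal with entries $\pm1$. Hence the window sketch has $w=2$ and $\kappa=100$. Unknown single-qubit rotations do not change these values, because they act orthogonally on Pauli strings.

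### 3.2 States with long-range order

The state $\frac12|0\rangle\langle0|^{\otimes n}+\frac12|1\rangle\langle1|^{\otimes n}$ has $r_k=2$, $w=1$ and $\kappa=10$, again up to arbitrary single-qubit rotations. No interior block is injective, since its entries span two dimensions rather than four. The bound of [1] does not apply, whereas Proposition 1(1) does.

### 3.3 Commuting Gibbs states

Let $\rho\propto\exp(-\sum_ih_i)$ with commuting terms. Let $g$ bound the total norm of the terms that cross any one cut or touch any one site. Deleting those terms changes the Gibbs state by a factor between $e^{-2g}$ and $e^{2g}$ in operator order. Thus (2) holds with $\beta=2e^{6g}$, and a well-conditioned window sketch gives the linear rate in trace norm.

## 4 Conclusion

The sample complexity in the setting of [1] is linear in the number of qubits, and a direct estimator attains it. We have not optimized the dependence on the conditioning parameters. For non-injective states whose well-conditioned sketches are all long-ranged on both sides, our bound is quadratic, and we do not know whether it can be made linear in Frobenius norm.

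## Appendix A Literature review

**Spectral reconstruction.** Formula (1) is not new. Versions of it appear in spectral learning of hidden Markov models [5], reconstruction of density matrices from marginals [6], tensor train sketching [7], and in [1, 3]. The global bounds in [1, 3, 5] add the errors of the components. Our Proposition 8 follows that approach, in the form developed in [3, 5]. Hefny, Downey and Gordon [8] interpret spectral learning as instrumental variable regression, where a residual on one side of a cut is uncorrelated with features on the other. Lemma 4 is a conditional, quantum version of this orthogonality. Our contribution is to use it to obtain cancellation between sites in the full nonlinear error.

**Tomography of tensor network states.** Efficient MPS tomography goes back to Cramer et al. [9]. Votto et al. [10] learn matrix product operators from local shadows, with guarantees for individual tensor updates and for fidelity estimation. Qin et al. [4] prove their nearly linear bound for global design measurements and report numerical evidence of linear scaling for local ones. Some conditioning hypothesis is unavoidable, since GHZ-type states can require exponentially many copies under local informationally complete measurements [11].

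**Other tools.** The first inequality in (2) is a factorization property of the kind studied in [12]. The norm in the proof of Proposition 7 comes from a quantum $\chi^2$-divergence [13]. Our lower bounds use nearly pure qubits measured away from their eigenbasis. A related mechanism is used for agnostic tomography in [14].

## Appendix B Notations

We write $\|\cdot\|_1$ for the trace norm, $s_j$ for the $j$-th singular value, and $\rho_J$ for the marginal on an interval $J$. For a random vector $Y$, we write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$.

A *matrix on $(a,b]$* is a matrix whose entries are Hermitian operators on $(a,b]$. If $a=b$, its entries are real numbers. Matrices on adjacent intervals are multiplied using tensor products of their entries, and traces act entrywise.

For such a matrix $U$, let $\|U\|_F^2$ be the sum of the squared Frobenius norms of the entries. Define also
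$$\|U\|_\pi=\inf\Big\{\sum_i\|A_i\|_F\|O_i\|_1:\ U=\sum_iA_iO_i\Big\},$$
where the $A_i$ are real matrices and the $O_i$ are Hermitian operators. For a $1\times1$ matrix this is the trace norm. Both norms are submultiplicative, and multiplication by a real matrix increases either by at most the operator norm of that matrix. Expanding in Pauli strings on $m$ sites gives
$$\|U\|_F\le\|U\|_\pi\le 8^{m/2}\|U\|_F\le3^m\|U\|_F.\tag{3}$$

## Appendix C Details for the procedure

### C.1 TT representation of $\rho$

The measurement has POVM elements $\Pi_x=\bigotimes_k\frac13|x_k\rangle\langle x_k|$. Unbiasedness of classical shadows [2] is the identity $O=\sum_xO(x)\Pi_x$. The function $O(x)$ depends only on outcomes in the support of $O$. It follows that
$$\|\operatorname{tr}[L_kO]\|_2\le\|O\|_1,\qquad\|\operatorname{tr}[O'R_k]\|_2\le\|O'\|_1\tag{4}$$
for Hermitian $O$ on $(0,k]$ and $O'$ on $(k,n]$.

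For $a\le b$, define a matrix on $(a,b]$ by
$$H_{a,b}(\zeta,\mu)=\operatorname{tr}_{(0,a]\cup(b,n]}\big[\rho\,(L_a^\zeta\otimes I\otimes R_b^\mu)\big].$$
Then $H_{0,n}=\rho$ and $H_{k,k}=Z_k$. Put $B_k=H_{k-1,k}$, which is the expectation of $L_{k-1}(x)M(x_k)R_k(x)$.

Let $\varrho_{a,b}(x)$ be the state of $(a,b]$ conditioned on the outcomes outside $(a,b]$. Expanding $L_a$ and $R_b$ in the POVM gives
$$H_{a,b}=\mathbb E\big[L_a(x)R_b(x)\,\varrho_{a,b}(x)\big],\qquad\text{so}\qquad\|H_{a,b}\|_F\le\|H_{a,b}\|_\pi\le1.\tag{5}$$

**Lemma 1.** *For a square sketch with invertible $Z_k$, put $\Phi_{a,b}=H_{a,b}Z_b^{-1}$. Then, for $a\le b\le c$,*
$$\Phi_{a,b}H_{b,c}=H_{a,c},\qquad\Phi_{a,b}\Phi_{b,c}=\Phi_{a,c},\qquad\Phi_{a,a}=I,\qquad\Phi_{a,n}=H_{a,n}.$$

*Proof.* Write $\rho=UV$, where $U$ is a row on $(0,b]$ and $V$ is a column on $(b,n]$, both of length $r_b$. Let $A=\operatorname{tr}[L_bU]$ and $A'=\operatorname{tr}[VR_b]$. Since $Z_b=AA'$, both factors are invertible. Also $H_{0,b}=UA'$ and $H_{b,n}=AV$. Hence $\rho=H_{0,b}Z_b^{-1}H_{b,n}$. Contracting with $L_a$ and $R_c$ gives the first identity, and the others follow. ∎

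In particular, the matrices $G_k=\Phi_{k-1,k}$ are tensor components of $\rho$.

### C.2 Reduction to a square sketch

**Lemma 2.** *Let the sketch have condition number $\kappa$ and reach $w$. Suppose that the averages $\check Z_k$ in step 1 satisfy $\|\check Z_k-Z_k\|_F\le1/(4\kappa)$ for all $k$. Then step 1 produces a square sketch of reach $w$ and condition number $\bar\kappa=2\kappa$.*

*Proof.* Compression enlarges neither supports nor norms. Two applications of Weyl's inequality give
$$s_{r_k}(U_k^\top Z_kV_k)\ge s_{r_k}(\check Z_k)-\frac1{4\kappa}\ge\frac1{2\kappa}.\qquad∎$$

On the same event, $r_k$ is the number of singular values of $\check Z_k$ above $1/(2\kappa)$. So the procedure needs to know either the ranks or $\kappa$.

## Appendix D Proof of the upper bound

Sections D.1–D.4 prove one bound for a class of norms. Section D.5 applies it in the setting of [1], and Section D.6 treats the trace norm. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/4$ and $p=\log_2(1/\delta)\ge2$.

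### D.1 Assumptions

**Assumption 1.** The sketch given to the procedure has condition number $\kappa$ and reach $w$ for $\rho$.

**Definition 1.** Choose an inner product norm $\|\cdot\|$ on the Hermitian operators of each interval, equal to the absolute value on empty intervals. Extend it to matrices by summing squares over entries. For $\Gamma\ge1$, the norm is *$\Gamma$-admissible* for $\rho$ if:

1. $\|O\otimes O'\|\le\|O\|\|O'\|$ for operators on adjacent intervals;
2. $\|M(x_k)\|\le3\Gamma$ for every site and outcome;
3. $\|H_{a,b}\|\le\Gamma$ for all $a\le b$ and every sketch.

By Cauchy–Schwarz, condition 1 gives $\|UV\|\le\|U\|\|V\|$ for matrices. Multiplication by a real matrix costs at most its operator norm. By (5) and $\|M(x_k)\|_F=\sqrt5$, the Frobenius norm is $1$-admissible for every state.

### D.2 Error bound on observable estimation

**Lemma 3.** *Martingale differences $d_i$ in a finite-dimensional real inner product space satisfy*
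$$\Big\|\sum_id_i\Big\|_{L^p}^2\le(p-1)\sum_i\|d_i\|_{L^p}^2.$$

*Proof.* For real variables this is [15, Theorem 2.1], and for $p=2$ it is orthogonality. In general, $\|v\|^p=c_p\mathbb E_g|\langle g,v\rangle|^p$ for a standard Gaussian vector $g$. Apply the scalar inequality for each fixed $g$, and then Minkowski's inequality in $L^{p/2}(dg)$. ∎

Consequently, the mean of $N$ independent vectors of norm at most $c$ differs from its expectation by at most $2c\sqrt{p/N}$ in $L^p$. By Minkowski's inequality, $(\sum_k\|\check Z_k-Z_k\|_F^2)^{1/2}$ has $L^p$ norm at most $2\sqrt{np/N}$. Markov's inequality gives
$$\mathbb P(\text{the hypothesis of Lemma 2 fails})\le\big(8\kappa\sqrt{np/N}\big)^p.\tag{6}$$

We now fix a first batch for which Lemma 2 applies. Through Section D.4, the symbols $H,\Phi,Z,B$ refer to the compressed sketch, and $\|\cdot\|$ is a $\Gamma$-admissible norm. Thus $\|\Phi_{a,b}\|\le\Gamma\bar\kappa$.

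Let $\mathcal F_k$ be generated by the outcomes at sites greater than $k$ in all copies of the second batch. These $\sigma$-fields grow as $k$ decreases, and contain all outcomes for $k\le0$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and set
$$e_k=\|\hat B_k-B_k\|+\|\hat Z_k-Z_k\|,\qquad\xi_k=\|\hat B_k-\mathbb E_k\hat B_k\|+\|\hat Z_k-\mathbb E_k\hat Z_k\|.$$
The summands of $\hat B_k$ and $\hat Z_k$ have norms at most $3\Gamma$ and $1$, respectively. Different copies remain independent given $\mathcal F_k$. Therefore
$$\|e_k\|_{L^p}\le\eta,\qquad\mathbb E_k\,\xi_k^p\le\eta^p,\qquad\text{where }\eta=8\Gamma\sqrt{p/N}.\tag{7}$$

### D.3 Error bound on the tensor components

The true component $G_k$ leaves the residual $\hat B_k-G_k\hat Z_k$ in the empirical linear system. For $a<k$, we transport this residual to the cut $a$ and define
$$E_{a,k}=\Phi_{a,k-1}\hat B_k-\Phi_{a,k}\hat Z_k=\frac1N\sum_tE_{a,k}^t,\qquad\nu_k=\max_{a<k}\|E_{a,k}\|.$$
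Here $E^t_{a,k}$ is the contribution of copy $t$.

**Lemma 4.** *The residuals have the following properties.*

1. *$E^t_{a,k}$ depends only on the outcomes of copy $t$ at sites greater than $k-w-1$, and $\|E_{a,k}^t\|\le4\Gamma^2\bar\kappa$.*
2. *$\mathbb E_kE^t_{a,k}=0$.*
3. *$\nu_k\le\Gamma\bar\kappa\min(e_k,\xi_k)$.*

*Proof.* Part 1 follows from the definition of reach and the bounds on $\Phi$ and on the summands.

For part 2, fix a copy with outcome $x$. Lemma 1 gives $\rho=H_{0,k}Z_k^{-1}H_{k,n}$. The conditional state of $(0,k]$ given $\mathcal F_k$ is therefore $H_{0,k}v$ for some $\mathcal F_k$-measurable real vector $v$. Unbiasedness of shadows, applied to this state, yields
$$\mathbb E_k[L_{k-1}(x)M(x_k)]=B_kv,\qquad\mathbb E_k[L_k(x)]=Z_kv.$$
Since $R_k(x)$ is $\mathcal F_k$-measurable,
$$\mathbb E_kE_{a,k}^t=(\Phi_{a,k-1}B_k-\Phi_{a,k}Z_k)\,v\,R_k(x)=(H_{a,k}-H_{a,k})\,v\,R_k(x)=0.$$

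For part 3, subtract from $E_{a,k}$ either its mean or its conditional mean. Both are zero, and the bound follows from $\|\Phi_{a,b}\|\le\Gamma\bar\kappa$. ∎

### D.4 Global error bound on estimating $\rho$

**Proposition 4** (Formal version of the upper bound). *Let Assumption 1 hold, and let $\|\cdot\|$ be $\Gamma$-admissible for $\rho$. If*
$$N\ge2^{17}\,\Gamma^6\kappa^4(w+1)\,n\,\log_2(1/\delta)\,\varepsilon^{-2},\tag{8}$$
*then, with probability at least $1-\delta$, the output (1) is defined and $\|\tilde\rho-\rho\|\le\varepsilon$.*

Taking the Frobenius norm and $\Gamma=1$ gives Proposition 1(1).

*Proof.* Put
$$\tau=\Gamma\bar\kappa^2\eta\sqrt{(w+1)n},\qquad\theta=\frac1{3\Gamma\bar\kappa^2\sqrt{w+1}}.$$
By (8), $\tau\le\varepsilon/(10\Gamma)$.

*Step 1: an exact expansion.* Define
$$X_n=1,\qquad Y_k=\hat Z_k^{-1}X_k,\qquad X_{k-1}=\hat B_kY_k.$$
Since $\hat Z_n=1$, we have $X_0=\tilde\rho$. By definition, $E_{a,k}Y_k=\Phi_{a,k-1}X_{k-1}-\Phi_{a,k}X_k$. Hence, whenever $\hat Z_k$ is invertible for all $k>b$,
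$$\Phi_{a,b}X_b=\Phi_{a,c}X_c+\sum_{k=b+1}^cE_{a,k}Y_k\qquad(a\le b\le c).\tag{9}$$

Let $\Omega_b$ be the event $\sum_{k>b}e_k^2\le\theta^2$. These events increase with $b$. On $\Omega_b$ we have $\bar\kappa e_k\le1/3$ for $k>b$, so the required inverses exist. Both $\Omega_b$ and $\mathbf 1_{\Omega_b}X_b$ are $\mathcal F_{b-w}$-measurable. We will bound
$$u=\max_{0\le a\le b\le n}\big\|\mathbf 1_{\Omega_b}(\Phi_{a,b}X_b-H_{a,n})\big\|_{L^p},$$
which is finite because the sample space is finite.

*Step 2: a predictable substitute for $Y_k$.* Let $k^+=\min(k+w,n)$ and define
$$Y_k^\circ=\mathbf 1_{\Omega_{k^+}}Z_k^{-1}\Phi_{k,k^+}X_{k^+}.$$
This is $\mathcal F_k$-measurable, and it is deterministic when $k^+=n$. The definition of $u$ gives
$$\|Y_k^\circ\|_{L^p}\le\bar\kappa(\Gamma+u).\tag{10}$$
Fix $a\le b$. On $\Omega_b$, equation (9) with $c=n$ reads
$$\Phi_{a,b}X_b-H_{a,n}=\sum_{k>b}E_{a,k}Y_k^\circ+\sum_{k>b}E_{a,k}(Y_k-Y_k^\circ).\tag{11}$$

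*Step 3: the first sum.* This sum is defined on the whole sample space. Split its indices into residue classes modulo $w+1$. Within a class, order the terms $N^{-1}E_{a,k}^tY_k^\circ$ by decreasing $k$ and then by increasing $t$.

Before the term $(k,t)$, reveal $\mathcal F_k$ together with the outcomes of copies $1,\dots,t-1$ at sites greater than $k-w-1$. These $\sigma$-fields increase along the ordering. By Lemma 4(1), they determine all earlier terms. They also determine $Y_k^\circ$. By Lemma 4(2) and independence of the copies, the current term has conditional mean zero. Each class is therefore a sum of martingale differences.

By (10), each term has $L^p$ norm at most $4\Gamma^2\bar\kappa^2(\Gamma+u)/N$. If class $i$ contains $n_i$ values of $k$, Lemma 3 bounds its sum in $L^p$ by $\frac12\Gamma\bar\kappa^2\eta\sqrt{n_i}\,(\Gamma+u)$. Since $\sum_i\sqrt{n_i}\le\sqrt{(w+1)n}$,
$$\Big\|\sum_{k>b}E_{a,k}Y_k^\circ\Big\|_{L^p}\le\frac\tau2(\Gamma+u).\tag{12}$$

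*Step 4: the second sum.* Work on $\Omega_b$, and let $k>b$. We have $Z_kY_k=X_k-(\hat Z_k-Z_k)Y_k$. Expanding $X_k=\Phi_{k,k}X_k$ up to the cut $k^+$ by (9) gives
$$Y_k-Y_k^\circ=Z_k^{-1}\Big(\sum_{j=k+1}^{k^+}E_{k,j}Y_j-(\hat Z_k-Z_k)Y_k\Big).$$
Set $y_k=\nu_k\|Y_k\|$ and $z_k=\nu_k\|Y_k-Y_k^\circ\|$. Using $\nu_k\le\Gamma\bar\kappa e_k$ and $\Gamma\bar\kappa\ge1$, we obtain
$$z_k\le\bar\kappa\nu_k\sum_{j=k+1}^{k^+}y_j+\bar\kappa e_ky_k\le\Gamma\bar\kappa^2e_k\sum_{j=k}^{k^+}y_j.\tag{13}$$

Define
$$T=\Big(\sum_{k>b}y_k^2\Big)^{1/2},\qquad T^\circ=\Big(\sum_{k>b}\nu_k^2\|Y_k^\circ\|^2\Big)^{1/2}.$$
The last sum in (13) is at most $\sqrt{w+1}\,T$. Hence
$$T-T^\circ\le\Big(\sum_{k>b}z_k^2\Big)^{1/2}\le\Gamma\bar\kappa^2\theta\sqrt{w+1}\,T=\frac T3,$$
so $T\le\frac32T^\circ$. Next, sum (13) over $k$ and apply Cauchy–Schwarz for each of the $w+1$ values of $j-k$. This gives
$$\sum_{k>b}z_k\le\Gamma\bar\kappa^2(w+1)\theta\,T\le\tfrac12\sqrt{w+1}\,T^\circ.$$

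Since $Y_k^\circ$ is $\mathcal F_k$-measurable, Lemma 4(3) and (7) give
$$\mathbb E\big[\nu_k^p\|Y_k^\circ\|^p\big]\le(\Gamma\bar\kappa\eta)^p\,\mathbb E\|Y_k^\circ\|^p.$$
By Minkowski's inequality in $L^{p/2}$ and (10), $\|T^\circ\|_{L^p}\le\sqrt n\,\Gamma\bar\kappa^2\eta(\Gamma+u)$. Therefore
$$\Big\|\mathbf 1_{\Omega_b}\sum_{k>b}E_{a,k}(Y_k-Y_k^\circ)\Big\|_{L^p}\le\frac\tau2(\Gamma+u).\tag{14}$$

*Step 5: conclusion.* Combine (11), (12) and (14), and maximize over $a\le b$. We get $u\le\tau(\Gamma+u)$, and so $u\le2\Gamma\tau\le\varepsilon/5$. Taking $a=b=0$ and applying Markov's inequality,
$$\mathbb P\big(\Omega_0\text{ and }\|\tilde\rho-\rho\|>\varepsilon\big)\le0.2^p.$$
By (7), $(\sum_ke_k^2)^{1/2}$ has $L^p$ norm at most $\sqrt n\,\eta$. Thus
$$\mathbb P(\Omega_0^c)\le(\sqrt n\,\eta/\theta)^p=(3\tau)^p\le0.3^p.$$
The first batch fails with probability at most $0.1^p$, by (6). For $p\ge2$, the three probabilities sum to at most $2^{-p}=\delta$. ∎

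**Remark 1.** For the estimator (1), the dependence on the reach cannot be removed. Let $n$ be even and $\rho=|0\rangle\langle0|^{\otimes n}$. For odd $k$, take $L_k=(I+\sigma_1^X)/4$ and $R_k=(I+\sigma_n^X)/4$. For even $k$, take identities. Then $\kappa=16$.

The entry $\langle0^n|\tilde\rho|0^n\rangle$ is a ratio of products of sample means. Its linearization contains the term $-\frac n2\sigma_1^X(x)\sigma_n^X(x)$, which is uncorrelated with the remaining terms. By the delta method, $\sqrt N(\langle0^n|\tilde\rho|0^n\rangle-1)$ converges to a normal variable of variance at least $9n^2/4$ as $N\to\infty$. This is why the next section replaces the given sketch.

### D.5 The setting of Tang, Chen, Khoo and Ying

**Assumption 2.** There is a square sketch for $\rho$ with condition number $\kappa$ and arbitrary reach. There are also $\gamma\ge1$ and a partition of the chain into blocks of at most $\ell$ consecutive sites such that, for every block $(c,d]$ and every real matrix $C$,
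$$\|C\|_F\le\gamma\,\Big\|\sum_{\alpha,\alpha'}C(\alpha,\alpha')\,\Phi_{c,d}(\alpha,\alpha')\Big\|_F.$$

We check that the hypotheses of the global error bound in [1, Appendix D.4] imply Assumption 2. Those hypotheses are as follows.

- The sketch is square. Each observable is a sum of terms on at most $D_1$ sites, with total operator norm at most $D_2$.
- Before scaling, $s_{r_k}(Z_k)\ge2/c_Z$ for $0<k<n$, with $c_Z\ge1$.
- The components $G_k=B_kZ_k^{-1}$, merged in blocks of at most $\ell=\lceil\log_2r\rceil+1$ sites, satisfy the displayed inequality with a constant $c_F$.

An observable on $m$ sites has $|O(x)|\le3^m\|O\|_{\mathrm{op}}$. Dividing the observables by $\Lambda=\max(1,\sqrt r\,3^{D_1}D_2)$ therefore gives our scaling, with $\kappa=\Lambda^2c_Z$. This multiplies $G_1$ by $\Lambda$, divides $G_n$ by $\Lambda$, and leaves the other components unchanged. So we may take $\gamma=\max(1,\Lambda c_F)$.

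**Lemma 5.** *Under Assumption 2:*

1. *The window sketch of width $2\ell$ has condition number $\kappa'=900^\ell\gamma^2\kappa^3$.*
2. *There is a $\Gamma$-admissible norm, with $\Gamma=3^\ell\gamma\kappa^3$, that equals $\|\cdot\|_F/\|\rho\|_F$ on the whole chain.*

*Proof.* In this proof, $H$ and $\Phi$ refer to the sketch in Assumption 2. By (5), $\|\Phi_{a,b}\|_F\le\|\Phi_{a,b}\|_\pi\le\kappa$. We first record three facts.

Let $(c,d]$ be a block, and let $U,V$ be matrices on intervals adjoining it on the left and right. Then
$$\|U\|_F\|V\|_F\le\gamma\|U\Phi_{c,d}V\|_F.\tag{15}$$
Indeed, expand the rows of $U$ and the columns of $V$ in orthonormal operator bases. Apply Assumption 2 to the outer product of each pair of coefficient vectors, and sum the squares.

Next, put $h=3^\ell\kappa$. For $0\le b-a\le\ell$ and real vectors $v,v'$,
$$\|v\|_2\le h\|\Phi_{a,b}v\|_F,\qquad\|v'\|_2\le h\|v'^\top\Phi_{a,b}\|_F.\tag{16}$$
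For the first bound, use $v=\operatorname{tr}[L_b\Phi_{0,a}\Phi_{a,b}v]$ and (4) to get $\|v\|_2\le\kappa\|\Phi_{a,b}v\|_\pi$. For the second, use $v'^\top Z_a=\operatorname{tr}[v'^\top\Phi_{a,b}H_{b,n}R_a]$ to get $\|v'\|_2\le\kappa\|v'^\top\Phi_{a,b}\|_\pi$. Then apply (3) in both cases.

Finally, let $\lambda_a=\operatorname{tr}\Phi_{0,a}=\mathbb E[R_a(x)]Z_a^{-1}$ and $\mu_a=\operatorname{tr}\Phi_{a,n}=\mathbb E[L_a(x)]$. We have $\|\lambda_a\|_2\le\kappa$, $\|\mu_a\|_2\le1$ and $\lambda_a\mu_a=\operatorname{tr}\rho=1$. Hence
$$\|\lambda_a\|_2\ge1,\qquad\|\mu_a\|_2\ge1/\kappa.\tag{17}$$

*Part 1.* Fix a cut $k$. Let $(a,b]$ be the last block with $b\le k$, and let $(c,d]$ be the first block with $c\ge k$. Then $(a,d]$ lies in the window, and
$$\rho_{(a,d]}=(\lambda_a\Phi_{a,k})(\Phi_{k,d}\mu_d).$$
By (15)–(17),
$$\|\lambda_a\Phi_{a,k}v\|_F\ge\frac{\|\Phi_{b,k}v\|_F}{\gamma}\ge\frac{\|v\|_2}{\gamma h},\qquad\|v^\top\Phi_{k,d}\mu_d\|_F\ge\frac{\|v^\top\Phi_{k,c}\|_F}{\gamma\kappa}\ge\frac{\|v\|_2}{\gamma\kappa h}.$$
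If one of the two blocks does not exist, take $a=0$ or $d=n$. The corresponding lower bound then follows directly from (16).

The $r_k$-th operator Schmidt coefficient of $\rho_{(a,d]}$ at the cut $k$ is thus at least $1/(\gamma^2h^2\kappa)$. The matrix of its Pauli expectations has singular values $2^{(d-a)/2}$ times these coefficients. Multiplied by $10^{-2\ell}$, it is a submatrix of the $Z_k$ of the window sketch. This gives the condition number $100^\ell\gamma^2h^2\kappa=\kappa'$.

*Part 2.* Let $\omega_a=\|\Phi_{a,n}\|_F$, so that $\omega_0=\|\rho\|_F$ and $\omega_n=1$. Applying (16) to the coefficient vectors of $\Phi_{b,n}$ gives $\omega_b\le h\omega_a$ for $0\le b-a\le\ell$. In particular, all $\omega_a$ are positive. On $(a,b]$, define
$$\|O\|=(\omega_b/\omega_a)\|O\|_F.$$
Condition 1 of Definition 1 holds with equality. Condition 2 holds because $\|M(x_k)\|\le\sqrt5\,h\le3\Gamma$.

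For condition 3, we claim that $\|\Phi_{a,b}\|_F\,\omega_b\le\gamma\kappa h\,\omega_a$ for all $a\le b$. This is immediate if $b-a\le\ell$. Otherwise, the block $(c,d]$ containing site $b$ has $c>a$, and (15) gives
$$\|\Phi_{a,b}\|_F\,\omega_b\le\kappa^2\|\Phi_{a,c}\|_F\,\omega_d\le\kappa^2\gamma\,\omega_a.$$
This proves the claim. For any other sketch $L',R'$, the corresponding matrix is
$$H'_{a,b}=\operatorname{tr}[L'_a\Phi_{0,a}]\;\Phi_{a,b}\;\operatorname{tr}[\Phi_{b,n}R'_b].$$
The outer factors are $\mathbb E[L_a'(x)R_a(x)]Z_a^{-1}$ and $\mathbb E[L_b(x)R_b'(x)]$, with norms at most $\kappa$ and $1$. Hence $\|H'_{a,b}\|\le\gamma\kappa^2h=\Gamma$. ∎

Proposition 4 and Lemma 5 together give the formal version of Proposition 1(2).

**Proposition 5.** *Under Assumption 2, run the procedure with the window sketch of width $2\ell$ and*
$$N\ge2^{17}(2\ell+1)(3^\ell\gamma\kappa^3)^6(900^\ell\gamma^2\kappa^3)^4\;n\log_2(1/\delta)\,\varepsilon^{-2}.$$
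*Then $\|\tilde\rho-\rho\|_F\le\varepsilon\|\rho\|_F$ with probability at least $1-\delta$.*

The sketch in Assumption 2 only has to exist, and is not an input. For fixed $D_1,D_2$, the prefactor is polynomial in $r$, $c_Z$ and $c_F$. Its degrees are larger than in [1], but it has no counterpart of the factor $c_G^{2\lceil\log_2r\rceil}$ there, where $c_G$ bounds the norms of the components.

### D.6 Error bounds in trace norm

**Proposition 6** (Pure states). *Let $\rho=|\psi\rangle\langle\psi|$ satisfy Assumption 1, let $\varepsilon\le1/10$, and let (8) hold with $\Gamma=1$. With probability at least $1-\delta$, a further $\operatorname{poly}(n,r)$ arithmetic operations produce a normalized MPS $|\phi\rangle$ of bond dimension at most $r$ with $\||\phi\rangle\langle\phi|-\rho\|_1\le5\varepsilon$.*

*Proof.* By Proposition 4, we may assume $\|\tilde\rho-\rho\|_F\le\varepsilon$. The operator $\tilde\rho$ is Hermitian. Let $q=\operatorname{tr}\tilde\rho^3/\operatorname{tr}\tilde\rho^2$.

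For a binary prefix, consider the sums of $\langle z|\tilde\rho^3|z\rangle$ and of $\langle z|\tilde\rho^2|z\rangle$ over all completions $z\in\{0,1\}^n$. Both are TT contractions. The second sum is nonnegative, and the first vanishes whenever the second does. So we can extend the prefix one bit at a time, keeping the second sum positive and the ratio at least $q$. For the resulting $z$, the normalization $|\phi\rangle$ of $\tilde\rho|z\rangle$ has bond dimension at most $r$, and $\langle\phi|\tilde\rho|\phi\rangle\ge q$.

Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $\tilde\rho$, with leading unit eigenvector $v$. The Hoffman–Wielandt inequality gives $(t_1-1)^2+\sum_{i>1}t_i^2\le\varepsilon^2$. Hence
$$(1-2\varepsilon)\big(1-|\langle v|\phi\rangle|^2\big)\le t_1-q=\frac{\sum_it_i^2(t_1-t_i)}{\sum_it_i^2}\le\frac{(1+2\varepsilon)\varepsilon^2}{(1-\varepsilon)^2},$$
so $\sqrt{1-|\langle v|\phi\rangle|^2}\le1.37\varepsilon$. Also,
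$$\sqrt{1-|\langle v|\psi\rangle|^2}=\|(I-\rho)(\tilde\rho-\rho)v\|_2/t_1\le1.12\varepsilon.$$
The trace norm distance between pure states $v,v'$ is $2\sqrt{1-|\langle v|v'\rangle|^2}$. The triangle inequality completes the proof. ∎

**Proposition 7** (Mixed states with factorization). *Let Assumption 1 and (2) hold, and let (8) hold with $\Gamma=\beta$. Then $\|\tilde\rho-\rho\|_1\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Partial traces of (2) give $\rho_J\otimes\rho_K\preceq\beta\rho_{J\cup K}$ for adjacent intervals. By induction, every $\rho_J$ is invertible. On a nonempty interval $J$, set
$$\|O\|^2=\beta\operatorname{tr}[O\rho_J^{-1}O].$$
Condition 1 of Definition 1 follows from $\rho_{J\cup K}^{-1}\preceq\beta\,\rho_J^{-1}\otimes\rho_K^{-1}$. Condition 2 follows from $\|M(x_k)\|^2\le5\beta^2$.

For condition 3, let $J=(a,b]$. By (5), each entry of $H_{a,b}$ has the form $O=\mathbb E[f\varrho]$, where $\mathbb E\varrho=\rho_J$ and $f$ is an entry of $L_a(x)R_b(x)$. The block matrix
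$$\mathbb E\begin{pmatrix}f^2\varrho&f\varrho\\f\varrho&\varrho\end{pmatrix}$$
is positive semidefinite. Its Schur complement gives $\operatorname{tr}[O\rho_J^{-1}O]\le\mathbb Ef^2$. Summing over entries, $\|H_{a,b}\|^2\le\beta$.

The norm is therefore $\beta$-admissible, and Proposition 4 applies. On the whole chain, $\|O\|_1\le\|\rho^{1/2}\|_F\|\rho^{-1/2}O\|_F\le\|O\|$. ∎

**Proposition 8** (General mixed states). *Let the sketch have condition number $\kappa$ and arbitrary reach. If $N\ge2^{22}\kappa^4n^2\log_2(1/\delta)\varepsilon^{-2}$, then $\|\tilde\rho-\rho\|_1\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Use the compressed sketch, define $e_k$ with the Frobenius norm, and put $s=6\bar\kappa^2\sum_ke_k$. We have
$$E_{a,k}=\Phi_{a,k-1}(\hat B_k-B_k)-\Phi_{a,k}(\hat Z_k-Z_k),$$
so (3) and (5) give $\|E_{a,k}\|_\pi\le3\bar\kappa e_k$.

Suppose $s\le\varepsilon/2$. Then each $\hat Z_k^{-1}$ exists and has operator norm at most $2\bar\kappa$. Let $m=\max_a\|X_a-H_{a,n}\|_\pi$, so that $\|Y_k\|_\pi\le2\bar\kappa(1+m)$. Equation (9) with $b=a$ and $c=n$ gives $m\le s(1+m)$. Thus $\|\tilde\rho-\rho\|_1\le m\le2s\le\varepsilon$.

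By (7), $\|s\|_{L^p}\le192\kappa^2n\sqrt{p/N}\le\varepsilon/10$. Hence $\mathbb P(s>\varepsilon/2)\le0.2^p$. By (6), the first batch adds a failure probability of at most $0.1^p$. ∎

## Appendix E Proof of the lower bound

Every product state satisfies Assumption 1 with the identity sketch, $\kappa=1$ and $w=0$. It satisfies Assumption 2 with $\ell=1$ and $\gamma=\sqrt2$.

**Proposition 9** (Formal version of the lower bound). *Let $0<\varepsilon\le1/80$. Consider any estimator based on random Pauli measurements of $N$ copies.*

1. *If it has Frobenius error at most $\varepsilon$ with probability at least $1-\delta$ on every product state, then $N\ge n\ln(1/(4\delta))/(50\varepsilon^2)$.*
2. *If $n\ge32$ and it has trace norm error at most $\varepsilon$ with probability at least $1/2$ on every product state, then $N\ge2^{-18}n^2\varepsilon^{-2}$.*

Since $\|\rho\|_F\le1$, part 1 also applies to relative error. We use three standard results [16, Chapter 2].

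- **Bretagnolle–Huber inequality.** The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-D_{\mathrm{KL}}(P,Q)}$.
- **Fano's inequality.** If $K$ distributions have pairwise divergences at most $\alpha$, then any classifier has average success probability at most $(\alpha+\ln2)/\ln K$.
- **Varshamov–Gilbert lemma.** For $n\ge8$, there are at least $2^{n/8}$ strings in $\{0,1\}^n$ with pairwise Hamming distance at least $n/8$.

*Proof.* Let $|\varphi\rangle$ have Bloch vector $(1,1,1)/\sqrt3$. For $q\in[0,1]$, put
$$\varrho_q=(1-q)|\varphi\rangle\langle\varphi|+q|\varphi^\perp\rangle\langle\varphi^\perp|.$$
In each Pauli basis, the outcome is a sign with mean $m_q=(1-2q)/\sqrt3$. The single-qubit outcome distributions therefore satisfy
$$D_{\mathrm{KL}}(P_q,P_{q'})\le\chi^2(P_q,P_{q'})=\frac{(m_q-m_{q'})^2}{1-m_{q'}^2}\le2(q-q')^2.\tag{18}$$

For part 1, take $q=5\varepsilon/n$ and compare $\varrho_0^{\otimes n}$ with $\varrho_q^{\otimes n}$. Their diagonal entries at $|\varphi\rangle^{\otimes n}$ differ by
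$$1-(1-q)^n\ge1-e^{-5\varepsilon}>2\varepsilon.$$
The estimator thus gives a test with both error probabilities at most $\delta$. By (18), the divergence between the two data distributions is at most $2Nnq^2=50N\varepsilon^2/n$. Hence $2\delta\ge\frac12e^{-50N\varepsilon^2/n}$, which is the claim.

For part 2, take $q=40\varepsilon/n$, so that $nq\le1/2$. For each string $z$ in a Varshamov–Gilbert family, let $\rho_z=\bigotimes_k\varrho_{qz_k}$. Suppose $z_k\ne z'_k$, and consider the vector with $\varphi^\perp$ at site $k$ and $\varphi$ elsewhere. It has weight zero in one of $\rho_z,\rho_{z'}$, and weight at least $q(1-q)^{n-1}\ge q/2$ in the other. These vectors are orthonormal for different $k$, so
$$\|\rho_z-\rho_{z'}\|_1\ge\frac n8\cdot\frac q2>2\varepsilon.$$
The estimator therefore identifies $z$ with probability at least $1/2$. By (18), the pairwise divergences are at most $2Nnq^2$. Fano's inequality gives
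$$\frac12\le\frac{2Nnq^2+\ln2}{(n/8)\ln2}\le\frac{16Nq^2}{\ln2}+\frac14.$$
Thus $N\ge\ln2/(64q^2)\ge2^{-18}n^2\varepsilon^{-2}$. ∎
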